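# THE SHARP CONVEXITY THRESHOLD FOR CENTERED GAUSSIAN NORM CHANCE CONSTRAINTS AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the chance constraint $\Pr\{\|A\xi\|\le r\}\ge p$, where $\xi$ is a standard Gaussian vector, the norm is Euclidean, and the variables are the matrix $A$ and the radius $r$. For matrices with at least two rows and two columns, we prove that the feasible set is convex if and only if $p\ge 1-1/e$, whatever the dimensions. The proof rests on an exact diagonalization of the bordered Hessian of the distribution function. We apply the result to minimizing a convex function over a compact convex set under a strictly feasible joint constraint, formed by $m$ independent copies of such an event, at a level of at least $(1-1/e)^m$. For each small approximation parameter $\varepsilon$, almost surely for all large samples, every stationary point of the sampled DC approximation is feasible and within $O(\varepsilon)$ of the global optimal value.

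*2020 Mathematics Subject Classification.* Primary: 90C15, 60E15; Secondary: 90C26.

*Key words and phrases.* Chance constraint, convexity, Gaussian quadratic form, value at risk, DC programming.

## 1. Introduction

Let $\mathcal X$ be a Euclidean space. We are concerned with the problem

$$
\begin{aligned}
\min\quad & f_1(x)\\
\text{s.t.}\quad & \Pr\{\|A(x)\xi_i\|^2\le b,\ i=1,\dots,m\}\ge 1-\alpha,\\
& x\in K,
\end{aligned}\tag{1}
$$

where $f_1:\mathcal X\to\mathbb R$ is convex, $A:\mathcal X\to\mathbb R^{k\times d}$ is affine, $K$ is closed and convex, $b>0$, $\alpha\in(0,1)$, and $\xi_1,\dots,\xi_m$ are independent standard Gaussian vectors in $\mathbb R^d$. A general covariance matrix can be absorbed into $A$. With $p=(1-\alpha)^{1/m}$, the constraint is an affine section of

$$
\Pr\{\|A\xi\|\le r\}\ge p. \tag{2}
$$

Our question is for which $p$ the set of pairs $(A,r)$ satisfying (2) is convex. It arises in the following three settings.

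### 1.1. The norm optimization problem

Take $A(x)=\operatorname{diag}(x)$, $f_1(x)=-\sum_jx_j$ and $K=\mathbb R^n_+$. Then (1) is the test problem of Hong, Yang and Zhang [7]. Gu, Xiao and Zhang [5] replace its constraint by a sampled difference of convex (DC) functions and apply their inexact subgradient-based convex approximations method (ISCA). Their theory guarantees only a stationary point, yet their runs reach the global optimal value. A convexity theorem for (2) would explain this, and the explanation would not depend on the symmetry of the example or on the starting point.

### 1.2. Quadratic constraints in power systems

Limits on active and reactive power flow led Lubin, Bienstock and Vielma [11] to chance constraints on a sum of two squared Gaussian variables. Without mean terms, their constraint is (2) with $k=2$. They prove convexity for a single squared variable when $p\ge1/2$. For two variables they show numerically that

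$$
\{x\in\mathbb R^2:\ \Pr\{x_1^2\xi_1^2+x_2^2\xi_2^2\le1\}\ge0.545\}
$$

is not convex, and they turn to approximations. This example does not decide what happens at higher levels.

### 1.3. Value at risk

Let $\operatorname{VaR}_p$ denote the $p$-quantile. Convexity of (2) in all dimensions is equivalent to the inequality

$$
\operatorname{VaR}_p(\|X+Y\|)\le \operatorname{VaR}_p(\|X\|)+\operatorname{VaR}_p(\|Y\|) \tag{3}
$$

for all centered, jointly Gaussian vectors $X$ and $Y$. Quantiles are not subadditive in general, which is why they are commonly replaced by convex upper bounds such as the conditional value at risk [12].

Several convexity results are related to this question. A single linear constraint with Gaussian coefficients is convex for $p\ge1/2$ in every dimension [8, 18]. Prékopa's theorem [13] requires joint convexity in the decision and the noise, which fails for $\|A\xi\|$. The theory of eventual convexity [6, 17, 10] gives convexity for $p$ close enough to one. For nonlinear constraints, the thresholds that it obtains from the spherical-radial decomposition depend on the dimension of $\xi$.

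In probability theory, Schur convexity and extremal values of the tails of weighted chi-square sums are studied in [2, 16]. The theorem of Cordero-Erausquin, Fradelizi and Maurey [3] shows that, for positive diagonal $A$, the feasible set is closed under geometric means at every level. Convexity asks for arithmetic means, which are larger. We know of no published threshold for (2) that is independent of the dimensions.

In this paper we prove that, when $k,d\ge2$, the set (2) is convex if and only if

$$
p\ge p_0:=1-1/e=0.6321\ldots
$$

The main tool is an identity that writes the bordered Hessian of the distribution function as a weighted sum of squares, indexed by the roots of a scalar equation. Convexity then depends only on the signs of the weights, and a bound on the hazard rate determines these signs. For compact $K$, a strictly feasible problem (1) and $(1-\alpha)^{1/m}\ge p_0$, we deduce that all stationary points of the sampled DC approximation are nearly globally optimal when the approximation parameter is small and the sample is large. We do not treat nonzero means, or joint constraints whose blocks are dependent or have different matrices.

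Section 2 collects notation and basic identities. Section 3 proves the threshold, and Section 4 gives the application to DC programming.

## 2. Preliminaries

Throughout, $\xi$ is a standard Gaussian vector and $p\in(0,1)$. In Sections 2 and 3, $\xi_i$ denotes its $i$th coordinate.

**Definition 2.1.** For $A\in\mathbb R^{k\times d}$, let
$$q_p(A):=\min\{r\ge0:\ \Pr\{\|A\xi\|\le r\}\ge p\}.$$

The set (2) is the epigraph of $q_p$. Since $q_p$ is absolutely homogeneous and positive for $A\ne0$, it is convex exactly when it is a norm.

**Lemma 2.2.** *The function $\Pr\{\|A\xi\|^2\le t\}$ is $C^\infty$ in $(A,t)$ for $t>0$, and its $t$-derivative is positive when $A\neq0$. Consequently $q_p$ is continuous, and is $C^\infty$ away from the origin.*

*Proof.* The function $\chi(y)=\Pr\{y\|\xi\|^2\le1\}$ is $C^\infty$ on $\mathbb R$, with $\chi'(y)<0$ for $y>0$. In polar coordinates the probability equals $\mathbb E\,\chi(\|A\theta\|^2/t)$, where $\theta$ is uniform on the unit sphere. This proves the first claim. The second follows from the implicit function theorem and homogeneity. □

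**Lemma 2.3.**

(i) *If a norm on $\mathbb R^{\min\{k,d\}}$ is invariant under permutations and sign changes, then its value at the vector of singular values defines a norm on $\mathbb R^{k\times d}$.*

(ii) *The distribution function of a convex function of $\xi$ is log-concave.*

(iii) *A sum of independent gamma variables has a unimodal density.*

*Proof.* Part (i) is von Neumann's theorem [1, Theorem IV.2.1]; rectangular matrices are padded with zeros. Part (ii) follows from Prékopa's theorem on marginals [13]. Part (iii) is a case of Yamazato's theorem that self-decomposable laws are unimodal [19]. □

Part (i) reduces our question to diagonal matrices. For $x\in\mathbb R^n$ with $n\ge2$, put

$$
Q:=\frac12\sum_{i=1}^n x_i^2\xi_i^2,\qquad F(x,t):=\Pr\{Q\le t\}.
$$

When $x$ is fixed, we write $F(t)$ for $F(x,t)$, $\bar F=1-F$, and $f=F'$.

Suppose that all $x_i\neq0$, and set $a_i:=x_i^{-2}$. Then $Q$ is a sum of independent gamma variables with shape $1/2$ and rates $a_i$. Its Laplace transform and density are

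$$
L(z)=\prod_i(1+z/a_i)^{-1/2},\qquad f(t)=C\,t^{n/2-1}\,\mathbb E\exp\Big(-t\sum_ia_i\theta_i^2\Big), \tag{4}
$$

where $C>0$ does not depend on $t$. We call $x$ *generic* if, in addition, the $a_i$ are distinct. We then number them so that $a_1<\dots<a_n$.

For $t>0$ and $\mu\in\mathbb C$, define

$$
J_t(\mu):=\int_0^te^{-\mu s}f(t-s)\,ds,\qquad
\sigma_t(\mu):=\int_0^t(2\mu s-1)e^{-\mu s}f(t-s)\,ds .
$$

**Definition 2.4.** Let $\Lambda_t$ be the linear functional, on the complex rational functions of $z$ that are bounded at infinity, determined by

$$
\Lambda_t[1]=f(t),\qquad \Lambda_t[(z+\mu)^{-j}]=\int_0^t\frac{s^{j-1}}{(j-1)!}e^{-\mu s}f(t-s)\,ds\quad(j\ge1).
$$

Thus $t\mapsto\Lambda_t[R]$ is the continuous function on $(0,\infty)$ whose Laplace transform is $R(z)L(z)$ for large $z$. We write $r_i(z)=1/(z+a_i)$.

**Lemma 2.5.** *Suppose that all $x_i\ne0$. For every rational function $R$ that is bounded at infinity,*

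$$
\Lambda_t\Big[\Big(2t-\sum_ir_i\Big)R+2R'\Big]=0. \tag{5}
$$

*In particular,*

$$
2tf(t)=\sum_iJ_t(a_i), \tag{6}
$$

$$
2\,\mathbb E[Q-t]_+=\Big(\sum_i\frac1{a_i}-2t\Big)\bar F(t)+\sum_i\frac{J_t(a_i)}{a_i}. \tag{7}
$$

*Moreover, if $y\in\mathbb R^n$, $u_i=y_i/x_i$ and $U=\sum_iu_ir_i$, then*

$$
\langle\nabla_xF,y\rangle=-\Lambda_t[U],\qquad
\langle y,\nabla^2_xF\,y\rangle=\Lambda_t\Big[zU^2+\sum_iu_i^2(2zr_i^2-r_i)\Big]. \tag{8}
$$

*Proof.* The Laplace transform of $t\Lambda_t[R]$ is $-(RL)'=(\frac12R\sum_ir_i-R')L$. This gives (5), and $R=1$ gives (6). Taking $R=1/z$ and using $r_i/z=(1/z-r_i)/a_i$, we get
$$2\,\mathbb E[t-Q]_+=2tF(t)-\sum_i\frac{F(t)-J_t(a_i)}{a_i}.$$
Since $2\,\mathbb EQ=\sum_i1/a_i$, this is equivalent to (7).

The Laplace transform of $F(x,\cdot)$ is $L/z$. The first two derivatives of $\log L$ with respect to $x$ in the direction $y$ are $-zU$ and $\sum_iu_i^2(2z^2r_i^2-zr_i)$. This gives (8). To justify differentiation under the transform, note that $F(x,t)$ is the integral of the $N(0,\operatorname{diag}(x)^2)$ density over a ball. Its $x$-derivatives are therefore bounded uniformly in $t$, locally in $x$. □

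Relations such as (5) also underlie the differential systems used to evaluate these distributions numerically [9].

## 3. Convexity of the quantile

We first reduce convexity to the sign of $\sigma_t$ at finitely many points. We then bound the hazard rate of $Q$ and use the bound to determine that sign.

### 3.1. Second-order conditions

The curvature of a level set of $F(\cdot,t)$ is described by the bordered Hessian, that is, by the quadratic form

$$
B_{x,t}(y_0,y):=-\langle y,\nabla_x^2F(x,t)\,y\rangle-2y_0\langle\nabla_xF(x,t),y\rangle
$$

on $\mathbb R\times\mathbb R^n$. For generic $x$, consider the equation

$$
\Psi(\mu):=\frac1\mu+\sum_{i=1}^n\frac1{a_i-\mu}=2t. \tag{9}
$$

It has $n+1$ complex roots, and they are simple for all but finitely many $t>0$. It resembles the secular equation of a rank-one matrix update [4], with one weight of the opposite sign.

**Theorem 3.1.** *Let $x$ be generic and $t>0$, and suppose that the roots of (9) are simple. Then, with $u_i=y_i/x_i$,*

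$$
B_{x,t}(y_0,y)=\sum_{\mu:\ \Psi(\mu)=2t}\frac{\sigma_t(\mu)}{\Psi'(\mu)}\Big(\frac{y_0}{\mu}+\sum_{i=1}^n\frac{u_i}{a_i-\mu}\Big)^2. \tag{10}
$$

*At every root we also have*

$$
\sigma_t(\mu)=\mu\sum_{i=1}^n\frac{J_t(a_i)}{a_i-\mu}. \tag{11}
$$

*Proof.* Let $D(z)=2t+1/z-\sum_ir_i(z)=2t-\Psi(-z)$. For a rational function $X$ vanishing at infinity, (5) with $R=zX$ shows that

$$
S[X]:=\Lambda_t[zDX]=-\Lambda_t[X+2zX'].
$$

The second expression gives

$$
S[r_i]=\Lambda_t[2zr_i^2-r_i],\qquad S[1/z]=\Lambda_t[1/z],\qquad S[(z+\mu)^{-1}]=-\sigma_t(\mu).
$$

We evaluate $S$ in two ways at

$$
X:=\sum_iu_i^2r_i-\frac{y_0^2}{z}+\frac{(U-y_0/z)^2}{D}.
$$

By the first expression for $S$, the last term of $X$ contributes $\Lambda_t[zU^2-2y_0U+y_0^2/z]$. Adding the contributions of the other terms and using (8), we obtain $S[X]=-B_{x,t}(y_0,y)$.

On the other hand, the last term of $X$ has principal part $-u_i^2r_i$ at $-a_i$ and principal part $y_0^2/z$ at $0$. These cancel the other terms, so $X$ has poles only at the zeros of $D$. Since $X$ vanishes at infinity and $D'(-\mu)=\Psi'(\mu)$,

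$$
X(z)=\sum_{\mu:\ \Psi(\mu)=2t}\frac{(U(-\mu)+y_0/\mu)^2}{\Psi'(\mu)\,(z+\mu)}.
$$

Applying $S$ proves (10).

Finally, at a root $\mu$ we have the partial fraction expansion
$$\frac{zD(z)}{z+\mu}=2t+\sum_i\frac{a_i}{\mu-a_i}\,r_i(z).$$
Apply $\Lambda_t$. The left side becomes $-\sigma_t(\mu)$, and (6) gives (11). □

On each interval $(a_j,a_{j+1})$ we have $\Psi'(\mu)\ge(\mu-a_1)^{-2}-\mu^{-2}>0$, and $\Psi$ runs from $-\infty$ to $+\infty$. Hence (9) has exactly one root

$$
\mu_j(t)\in(a_j,a_{j+1}),\qquad j=1,\dots,n-1,
$$

and this root increases with $t$.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, suppose that $\sigma_t(\mu_j(t))\ge0$ for $j=1,\dots,n-1$. Then $B_{x,t}$ has at most one negative eigenvalue.*

*Proof.* The roots $\mu_j(t)$ contribute nonnegative terms to (10). We show that the two remaining roots contribute at most one negative square.

If they are not real, their terms are complex conjugates. Their sum is then $2(\operatorname{Re}\ell)^2-2(\operatorname{Im}\ell)^2$ for a complex linear form $\ell$.

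Suppose they are real. Since $\Psi<0$ on $(a_n,\infty)$, they lie in $(-\infty,0)\cup(0,a_1)$. The function $\Psi-2t$ is negative near both ends of the first interval and positive near both ends of the second. So the two roots lie in the same interval, and $\Psi'$ has opposite signs at them. But $\sigma_t$ has the same sign at both: it is negative on $(-\infty,0)$ by definition, and positive at roots in $(0,a_1)$ by (11). Exactly one of the two coefficients is therefore negative. □

### 3.2. A bound on the hazard rate

In this subsection $x$ is generic, and $t_0$ is defined by $F(t_0)=p_0$. Our aim is to show that $f/\bar F\le\mu_1(t_0)$ on $(0,t_0]$.

**Lemma 3.3.** *We have $f\le\sqrt{a_1a_2}\,\bar F$.*

*Proof.* First let $n=2$. In polar coordinates, $\bar F(t)=\mathbb Ee^{-\rho t}$ for $t>0$, where $\rho=(\cos^2\vartheta/a_1+\sin^2\vartheta/a_2)^{-1}$ and $\vartheta$ is uniform on $[0,2\pi]$. Here $\mathbb E\rho=\sqrt{a_1a_2}$. Since $e^{-\rho t}$ decreases in $\rho$,
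$$f(t)=\mathbb E[\rho e^{-\rho t}]\le\mathbb E\rho\cdot\mathbb Ee^{-\rho t}.$$
The inequality is trivial for $t<0$. It is preserved by convolution with the law of the remaining summands, which proves it for all $n$. □

**Lemma 3.4.** *If $t>0$ and $f(t)\ge a_1\bar F(t)$, then $a_1\mathbb E[Q-t]_+\le\bar F(t)$.*

*Proof.* For $\lambda<a_1$, the function $e^{\lambda s}f(s)$ is proportional to the density of a sum of independent gamma variables, so it is unimodal. Its pointwise limit $e^{a_1s}f(s)$ is therefore quasiconcave on $(0,\infty)$.

The function $v=a_1\bar F-f$ satisfies $v'=-e^{-a_1s}(e^{a_1s}f)'$, so it is quasiconvex. Also $v(t)\le0$, and $v(s)\to0$ as $s\to\infty$ by Lemma 3.3. Hence $v\le0$ on $[t,\infty)$. Integration over this interval gives the claim. □

For the next lemma, let $n\ge3$ and $a_1<\nu\le\sqrt{a_1a_2}$. Put

$$
\gamma_i:=a_i-\nu,\qquad \delta:=\nu-a_1=-\gamma_1,\qquad \varphi(s):=e^{\nu s}f(s).
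$$

By (4), $\varphi(0)=0$, and $\varphi'$ is positive and integrable near $0$. Define $E_i(s)$ by the first equality below; the second follows by integration by parts:

$$
E_i(s):=1-\gamma_i\frac{J_s(a_i)}{f(s)}=\frac1{\varphi(s)}\int_0^se^{-\gamma_i(s-y)}\varphi'(y)\,dy. \tag{12}
$$

Equation (6) reads $2s\varphi(s)=\sum_ie^{\nu s}J_s(a_i)$, and the $i$th term on the right has derivative $\varphi(s)E_i(s)$. Therefore

$$
2s=\sum_i\frac{1-E_i(s)}{\gamma_i},\qquad 2+2s\frac{\varphi'(s)}{\varphi(s)}=\sum_iE_i(s). \tag{13}
$$

We also use the following identity, which holds for every $n\ge2$ and $\nu\in(a_1,a_2)$:

$$
\Psi(\nu)=\frac{\nu^2-a_1a_2}{\nu(\nu-a_1)(a_2-\nu)}+\sum_{i\ge3}\frac1{a_i-\nu}. \tag{14}
$$

**Lemma 3.5.** *In this setting, $\varphi'(s)>0$ whenever $0<2s\le\Psi(\nu)$. If $\varphi'$ has a zero in $(0,\infty)$, then $\gamma_3>3\delta$.*

*Proof.* We may assume that $\varphi'$ has a zero in $(0,\infty)$. As in the classical unimodality arguments for self-decomposable laws, we examine the first one, $s_1$. By (12), $E_i:=E_i(s_1)=\mathbb Ee^{-\gamma_iZ}$ for a positive random variable $Z$ that does not depend on $i$. Thus $E_1>1$ and all $E_i$ are positive.

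By (13), $\sum_iE_i=2$, so $\sum_{i\ge2}E_i<1$. Using (13) again and then (14), we get

$$
2s_1=\frac{E_1-1}{\delta}+\sum_{i\ge2}\frac{1-E_i}{\gamma_i}>\sum_{i\ge2}\frac1{\gamma_i}-\frac1{\gamma_2}\ge\Psi(\nu).
$$

This proves the first claim.

If $\gamma_3\le3\delta$, then $2\ge E_1+E_2+E_3\ge\mathbb E[e^{\delta Z}+2e^{-3\delta Z}]$. This is impossible, because the arithmetic–geometric mean inequality gives $w+2w^{-3}\ge4(2/27)^{1/4}>2$ for all $w>0$. □

**Proposition 3.6.** *For generic $x$, we have $f\le\mu_1(t_0)\bar F$ on $(0,t_0]$.*

*Proof.* Write $\mu_1=\mu_1(t_0)$. If $\mu_1\ge\sqrt{a_1a_2}$, apply Lemma 3.3. Assume from now on that $\mu_1<\sqrt{a_1a_2}$. Since $\Psi(\mu_1)=2t_0>0$, identity (14) forces $n\ge3$.

*Step 1: reduction to one point.* Lemma 3.5 with $\nu=\mu_1$ shows that
$$(\mu_1\bar F-f)'=-e^{-\mu_1s}(e^{\mu_1s}f)'<0\quad\text{on }(0,t_0].$$
It thus suffices to prove the bound at $t_0$. Suppose, to the contrary, that
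$$\nu:=f(t_0)/\bar F(t_0)>\mu_1 .$$
By Lemma 3.3, $\nu\le\sqrt{a_1a_2}$. Since $\Psi$ increases on $(a_1,a_2)$, we have $\Psi(\nu)>2t_0$. Replacing $Q$ by $\nu Q$, we may assume that $\nu=1$. With $a:=a_1$, we then have

$$
0<a<1,\qquad \delta=1-a,\qquad a_2\ge1/a,\qquad f(t_0)=\bar F(t_0)=1/e,\qquad \Psi(1)>2t_0 .
$$

We now use Lemma 3.5 and its notation with $\nu=1$. It gives $\varphi'>0$ on $(0,t_0]$, so by (12) the numbers
$$w_i:=E_i(t_0)/a_i$$
are positive. Moreover, $\varphi'$ has a zero. Otherwise $\bar F-f$ would decrease strictly to $0$ at infinity and could not vanish at $t_0$. Hence $\gamma_i>3\delta$ for all $i\ge3$.

*Step 2: bounds on the $w_i$.* By (6), (7) and Lemma 3.4,

$$
\sum_iw_i=\frac{2\,\mathbb E[Q-t_0]_+}{\bar F(t_0)}\le\frac2a. \tag{15}
$$

Let $\beta_0:=f(t_0)/F(t_0)=1/(e-1)$, and note that $\beta_0<\beta:=7/12$. Log-concavity gives $F(t_0-s)\le F(t_0)e^{-\beta_0s}$. Therefore

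$$
J_{t_0}(a_i)=F(t_0)-a_i\int_0^\infty e^{-a_is}F(t_0-s)\,ds\ge\frac{f(t_0)}{a_i+\beta_0}\ge\frac{f(t_0)}{a_i+\beta}.
$$

Inserting this in (12) and using $a_2\ge1/a$, we obtain

$$
w_1\ge\frac1a\Big(1+\frac{\delta}{a+\beta}\Big),\qquad
w_2\le\frac{1+\beta}{a_2(a_2+\beta)}\le a-\frac{\delta a}{1+\beta a}. \tag{16}
$$

*Step 3: the contradiction.* By the first identity in (13),

$$
0<W:=\delta\,(\Psi(1)-2t_0)=\delta-aw_1+\sum_{i\ge2}\Big(\delta+\frac{\delta}{\gamma_i}\Big)w_i .
$$

Since $\gamma_2\ge\delta/a$, every coefficient in the sum is at most $1$. For $i\ge3$ it is also at most $\delta+\frac13=\frac43-a$.

If $a\le1/3$, then $a+\beta<1$, so $w_1\ge(2-a)/a$. Together with (15), this gives
$$W\le1-a+\frac2a-(1+a)w_1\le0.$$

If $a>1/3$, then (15) gives
$$W\le\delta-aw_1+\Big(a-\frac13\Big)w_2+\Big(\frac43-a\Big)\Big(\frac2a-w_1\Big).$$
Substituting (16) and simplifying yields

$$
\frac{3a(a+\beta)}{\delta}\,W\le4a-\frac53-a(3a-1)(a+\beta)\Big(1+\frac{a}{1+\beta a}\Big).
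$$

The right side is negative, by the two identities

$$
(a+\beta)\Big(1+\frac a{1+\beta a}\Big)-\Big(2a+\frac12\Big)=\frac{60a^2-53a+12}{12(12+7a)}>0,
$$

$$
a(3a-1)\Big(2a+\frac12\Big)-\Big(4a-\frac53\Big)=\frac{(2-3a)^2}{6}+\frac{(2a-1)^2(3a+2)}{2}>0 .
$$

The first expression is positive because $53^2<4\cdot60\cdot12$. In both cases we have contradicted $W>0$. □

### 3.3. The threshold

**Lemma 3.7.** *Let $x$ be generic, $t\ge t_0$ and $\mu\ge\mu_1(t_0)$. Then $\sigma_t(\mu)\ge0$.*

*Proof.* For $y\ge0$, let $H(y)=F(t-y/\mu)/F(t)$. This function is log-concave and nonincreasing, with $H(0)=1$. Integration by parts gives

$$
\frac{\sigma_t(\mu)}{F(t)}=I-1,\qquad I:=\int_0^\infty(3-2y)e^{-y}H(y)\,dy .
$$

We must show that $I\ge1$.

By Proposition 3.6, $\bar F(t_0-y/\mu)\le e^{y-1}$. Log-concavity of $F$ and $t\ge t_0$ then imply

$$
H(y)\ge\frac{F(t_0-y/\mu)}{F(t_0)}\ge\frac{e-e^y}{e-1}.
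$$

Consequently

$$
\int_0^1(3-2y)e^{-y}H(y)\,dy\ge\int_0^1(3-2y)\,\frac{e^{1-y}-1}{e-1}\,dy=1. \tag{17}
$$

If $H(3/2)=0$, the remaining part of $I$ is nonnegative and we are done.

Otherwise write $H(3/2)=e^{-3\lambda/2}$ with $\lambda\ge0$. Log-concavity gives $(3-2y)(H(y)-e^{-\lambda y})\ge0$ for all $y\ge0$. If $\lambda\le1$, then

$$
I\ge\int_0^\infty(3-2y)e^{-(1+\lambda)y}\,dy=1+\frac{\lambda(1-\lambda)}{(1+\lambda)^2}\ge1 .
$$

If $\lambda>1$, then

$$
\int_1^\infty(3-2y)e^{-y}H(y)\,dy\ge e^{-1-\lambda}\frac{\lambda-1}{(1+\lambda)^2}>0,
$$

and (17) completes the proof. □

**Theorem 3.8.** *Let $k,d\ge2$ and $p\in(0,1)$. Then $q_p$ is a norm on $\mathbb R^{k\times d}$, or equivalently the set (2) is convex, if and only if $p\ge1-1/e$.*

*Proof.* Let $n=\min\{k,d\}$, and for $x\in\mathbb R^n$ let $\phi(x)=q_p(\operatorname{diag}x)$. For $x\ne0$ and $t=\phi(x)^2/2$ we have $F(x,t)=p$. Differentiating this relation shows that $\langle\nabla\phi(x),y\rangle=0$ if and only if $\langle\nabla_xF,y\rangle=0$. For such $y$, a second differentiation gives

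$$
\phi(x)\,\partial_tF(x,t)\,\langle y,\nabla^2\phi(x)\,y\rangle=B_{x,t}(0,y). \tag{18}
$$

*Sufficiency.* We claim that $B_{x,t}$ has at most one negative eigenvalue whenever $x\ne0$ and $F(x,t)\ge p_0$.

If $x$ is generic and the roots of (9) are simple, the claim follows from Lemmas 3.2 and 3.7, because $\mu_j(t)\ge\mu_1(t_0)$ for all $j$. Every other pair $(x,t)$ under consideration is a limit of such pairs: increase $t$ slightly, perturb $x$, and then avoid the finitely many exceptional values of $t$. The claim passes to the limit by Lemma 2.2.

Now let $p\ge p_0$, $x\neq 0$ and $t=\phi(x)^2/2$. Suppose that $\langle\nabla_xF,y\rangle=0$ and $B_{x,t}(0,y)<0$. Scaling gives $\langle\nabla_xF,x\rangle=-2t\,\partial_tF<0$, so $B_{x,t}(y_0,x)\to-\infty$ as $y_0\to-\infty$. The mixed term of $B_{x,t}$ between $(0,y)$ and $(y_0,x)$ does not depend on $y_0$. For sufficiently negative $y_0$, the form is therefore negative definite on a two-dimensional subspace. This contradicts the claim.

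By (18), $\nabla^2\phi(x)$ is thus positive semidefinite on $\nabla\phi(x)^\perp$. Homogeneity gives $\nabla^2\phi(x)x=0$ and $\langle\nabla\phi(x),x\rangle=\phi(x)>0$, so it is positive semidefinite on all of $\mathbb R^n$. Hence $\phi$ is convex on every line that misses the origin, and by continuity it is convex on $\mathbb R^n$.

So $\phi$ is a norm, and it is invariant under permutations and sign changes. By rotation invariance, $q_p(A)$ is the value of $\phi$ at the singular values of $A$. Lemma 2.3(i) shows that $q_p$ is a norm.

*Necessity.* It suffices to consider diagonal matrices with only two nonzero entries, so let $n=2$. Take $x=(1,1)$ and $y=(1,-1)$. Then $f(t)=e^{-t}$ and $U=0$. By (8), $\langle\nabla_xF,y\rangle=0$ and

$$
B_{x,t}(0,y)=2\sigma_t(1)=2t(t-1)e^{-t}. \tag{19}
$$

At level $p$ we have $t=-\log(1-p)$. If $p<p_0$, then $t<1$, and (18) shows that $\phi$ is not convex. □

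If $\min\{k,d\}=1$, then $q_p$ is a multiple of the Euclidean norm for every $p$. We therefore have the following consequence in all dimensions.

**Corollary 3.9.** *Let $1-1/e\le p<1$. Then (3) holds for all centered, jointly Gaussian vectors $X,Y$ in $\mathbb R^k$. If $A(\cdot)$ is affine, $r:\mathcal X\to\mathbb R$ is concave and $u:\mathcal X\to\mathbb R$ is convex, then the sets*

$$
\{x:\Pr\{\|A(x)\xi\|\le r(x)\}\ge p\},\qquad \{x:\Pr\{\|A(x)\xi\|^2+u(x)\le0\}\ge p\}
$$

*are convex.*

*Proof.* For (3), write $X=A\xi$ and $Y=A'\xi$ with a common $\xi$. The two sets are $\{x:q_p(A(x))\le r(x)\}$ and $\{x:q_p(A(x))^2+u(x)\le0\}$. □

## 4. Application to DC programming

We return to problem (1) and examine the approximation used in [7, 5].

### 4.1. Stationary points of the sampled approximation

Let $c(x,\zeta)=\max_i\|A(x)\xi_i\|^2-b$, where $\zeta=(\xi_1,\dots,\xi_m)$. Given independent copies $\zeta^1,\zeta^2,\dots$ of $\zeta$ and a number $\varepsilon>0$, define the convex functions

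$$
\bar g_1(x)=\frac1{N\varepsilon}\sum_{l=1}^N[c(x,\zeta^l)+\varepsilon]_+,\qquad
\bar g_2(x)=\frac1{N\varepsilon}\sum_{l=1}^N[c(x,\zeta^l)]_+ .
$$

The sampled DC program is

$$
\min\{f_1(x):\ \bar G(x):=\bar g_1(x)-\bar g_2(x)-\alpha\le0,\ x\in K\}. \tag{20}
$$

We call a feasible point $x$ *stationary* if there are $\eta\ge0$ and $w\in\partial\bar g_1(x)-\partial\bar g_2(x)$ such that

$$
0\in\partial f_1(x)+\eta w+N_K(x),\qquad \eta\,\bar G(x)=0,
$$

where $N_K$ is the normal cone. This is the condition that the convergence analysis of [5] establishes.

**Assumption 1.** The set $K$ is compact, $p:=(1-\alpha)^{1/m}\ge1-1/e$, and some $\hat x\in K$ satisfies the chance constraint of (1) strictly.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and let $f^*$ be the optimal value of (1). There are constants $C,\varepsilon_0>0$ such that for each $\varepsilon\in(0,\varepsilon_0)$, almost surely for all sufficiently large $N$, the following hold.*

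(i) *The point $\hat x$ is feasible for (20), and every feasible point of (20) is feasible for (1).*

(ii) *Every stationary point $x$ of (20) satisfies $f^*\le f_1(x)\le f^*+C\varepsilon$.*

(iii) *For every feasible point $x$ of (20) and every $V\in\partial\bar g_2(x)$, there is $z\in K$ with $\bar g_1(z)-\bar g_2(x)-\langle V,z-x\rangle<\alpha$.*

*Proof.* Let $P(x,t)=\Pr\{\|A(x)\xi\|^2\le t\}^m$ and $T(x)=q_p(A(x))^2$. By Theorem 3.8 and the remark following it, $T$ is convex. The feasible set of (1) is $\{x\in K:T(x)\le b\}$, and $T(\hat x)<b$. For $\varepsilon<b/2$,

$$
G(x):=\mathbb E\,\bar G(x)=1-\alpha-\frac1\varepsilon\int_{b-\varepsilon}^bP(x,t)\,dt .
$$

Hence $G>0$ where $T\ge b$, and $G<0$ where $T\le b-\varepsilon$.

At each fixed $x$, the convex integrands $[c+\varepsilon]_+$ and $[c]_+$ are almost surely differentiable. Indeed, ties have probability zero if $A(x)\neq0$, and both integrands vanish near $x$ if $A(x)=0$. Their expectations are therefore continuously differentiable.

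By the strong law of large numbers and [14, Theorems 10.8 and 24.5], almost surely $\bar g_j$ converges uniformly on $K$ to $\mathbb E\bar g_j$, and its subgradients converge uniformly on $K$ to $\nabla\mathbb E\bar g_j$. So for all large $N$ the following hold on $K$:

- $\bar G>0$ where $T\ge b$;
- $\bar G<0$ where $T\le b-\varepsilon$;
- $\|w-\nabla G(x)\|\le\varepsilon$ for all $w\in\partial\bar g_1(x)-\partial\bar g_2(x)$.

This proves (i) once $\varepsilon\le b-T(\hat x)$.

On the compact set $\{x\in K:b/2\le T(x)\le b\}$ we have $P(x,T(x))=1-\alpha$, and so

$$
\nabla_xP(x,T(x))=-\kappa(x)\nabla T(x),\qquad \kappa(x):=\partial_tP(x,T(x))\ge\kappa_0>0 .
$$

Let $C_1$ be a Lipschitz constant of $\nabla_xP$ with respect to $t$ on $K\times[b/2,b]$. Put
$$C_2=1+(C_1+1)\operatorname{diam}(K)/\kappa_0 .$$
These constants do not depend on $\varepsilon$ or $N$.

Consider $x\in K$ with $\bar G(x)=0$. Then $b-\varepsilon<T(x)<b$, so every $w\in\partial\bar g_1(x)-\partial\bar g_2(x)$ satisfies $\|w-\kappa(x)\nabla T(x)\|\le(C_1+1)\varepsilon$. Convexity of $T$ now gives

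$$
\langle w,y-x\rangle<\kappa(x)\big(T(y)-b+C_2\varepsilon\big)\qquad\text{for all }y\in K. \tag{21}
$$

Set $\varep_0=\min\{b/2,\ (b-T(\hat x))/C_2\}$. Let $x^*$ solve (1), and take

$$
y=(1-\tau)x^*+\tau\hat x,\qquad \tau=\frac{C_2\varepsilon}{b-T(\hat x)}<1 .
$$

Then $T(y)\le b-C_2\varepsilon$, so (21) gives $\langle w,y-x\rangle<0$ at every $x\in K$ with $\bar G(x)=0$.

If $x$ is stationary, then $\eta=0$ or $\bar G(x)=0$. In either case
$$f_1(y)-f_1(x)\ge-\eta\langle w,y-x\rangle\ge0 .$$
Thus $f_1(x)\le f^*+\tau(f_1(\hat x)-f^*)$, which together with (i) proves (ii).

For (iii), take $z=x$ if $\bar G(x)<0$. If $\bar G(x)=0$, then $\bar g_1-\langle V,\cdot\rangle$ has a negative directional derivative at $x$ in the direction $y-x$. A point of the segment $[x,y]$ close to $x$ then serves as $z$. □

### 4.2. Consequences for ISCA

At a feasible iterate $x^j$ of (20), ISCA linearizes $\bar g_2$ and adds the term $\frac12\langle d,M^jd\rangle$ to the objective, where $d$ is the step. It solves the resulting convex program up to a residual $\varepsilon_j\|d\|$ in the optimality conditions, and then performs an Armijo search.

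Suppose that the spectra of the $M^j$ lie in a fixed interval $[\underline\nu,\bar\nu]\subset(0,\infty)$, that $2\varepsilon_j\le\underline\nu$, and that the initial trial steps lie in a fixed compact subset of $(0,1]$. By [5, Theorems 3.6 and 3.7], a terminal or accumulation point is then stationary, provided that each linearization of the constraint at that point holds strictly somewhere in the interior of $K$. When $K$ has nonempty interior, this follows from Theorem 4.1(iii) and continuity. We obtain the following.

**Corollary 4.2.** *Suppose that Assumption 1 holds, that $K$ has nonempty interior, and that the parameters of ISCA are as above. For each $\varepsilon\in(0,\varepsilon_0)$, almost surely for all sufficiently large $N$, every terminal or accumulation point of ISCA on (20), from any feasible start, is feasible for (1) and has objective value at most $f^*+C\varepsilon$.*

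The statement is asymptotic in $N$; we give no bound on the sample size.

**Example 1.** The norm optimization experiments in [5] use $\alpha=0.1$, so $p\ge0.9>p_0$ for every $m$. After adding a large box, which does not change the feasible set of (1), Assumption 1 holds with $\hat x=0$. Corollary 4.2 applies to these problems. It still applies if the objective is replaced by any convex function and $\operatorname{diag}(x)$ by any linear matrix map.

**Example 2.** Lemma 4.1 of [5], quoted from [15], asserts without restriction on $\alpha$ that the norm optimization problem has a solution with equal coordinates. For $p\ge p_0$ this follows from Theorem 3.8 by averaging over permutations. For $n=2$ and $p<p_0$ it is false. Indeed, (18) and (19) give $\phi(1+\tau,1-\tau)<\phi(1,1)$ for small $\tau\ne0$, so a suitable multiple of $(1+\tau,1-\tau)$ is feasible and has a larger coordinate sum than every feasible point with equal coordinates.
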